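\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\RKL}{\mathcal R_{\mathrm{KL}}}
\newcommand{\cpl}{\varepsilon_{\mathrm{cpl}}}
\newcommand{\dG}{\delta_{\mathrm G}}
\newcommand{\dd}{\,\mathrm d}

\title{Excess Training Loss Controls the Conditional Error\\ of Latent Mean Flow Models of Cell Fate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The LIFT model of Yang, Ying, Wang, Zhou and Zhang generates future cell states from a conditional latent prior and a Mean Flow decoder. Its main theorem bounds the conditional Wasserstein error by the decoder loss and the KL penalty. We show that this bound never falls below the error of the best deterministic predictor, and we replace it with bounds that can vanish. The first depends on the excess of the training objective over a rate--distortion benchmark. It allows arbitrary encoders and, for bounded data, needs no Lipschitz condition in the latent variable. The second compares a Gaussian model only with the best Gaussian model. With one latent coordinate, it holds for every coupling with bounded outcomes in every dimension, with an explicit remainder that vanishes when the conditional laws have no atoms. Its dependence on the excess loss is optimal.
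\end{abstract}

\paragraph{Relevance to life sciences.}
Stochastic generators are used in lineage tracing because one progenitor state can lead to several fates. A useful guarantee must be able to certify that such a generator does better than a single predicted outcome. Our estimates do this. They also control the whole vector of fate probabilities, with no constant that deteriorates when the decoder switches sharply between fates.

\paragraph{Mathematical content.}
We split the Mean Flow objective into an endpoint coding cost and a decoder error, and bound the former by a Gaussian refinement argument. For scalar Gaussian encoders we prove a tilting lemma: a near-optimal model can be cut into pieces and reassembled so as to imitate an exponential tilt of its generated law, with the encoders remaining Gaussian. This identifies relative entropy as the limiting excess cost of a wrong prediction.

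\section{Introduction}

Lineage barcodes show that cells with similar transcriptomes can have descendants of different types \cite{Biddy,Weinreb}. The natural prediction target is therefore the law of the future state given the present one. LIFT \cite{LIFT} learns this law from a lineage-informed coupling. It combines a conditional variational autoencoder (VAE) \cite{KW,Sohn} with a flow matching \cite{Lipman} or Mean Flow \cite{Geng} decoder. Its main result \cite[Theorem 4.3]{LIFT} bounds the conditional error by a coupling discrepancy, a reconstruction term and a latent mismatch, and then bounds the last two by the training losses.

This final step charges the model for the whole KL penalty. Part of that penalty is the information about the outcome that the encoder must transmit in order to reconstruct it. When the outcome is random, the two losses cannot be small together. The theorem thus leaves open whether minimizing the LIFT objective recovers the conditional law.

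Several lines of work bear on this question. Wasserstein bounds in terms of reconstruction and latent mismatch appear in \cite{Patrini}, and PAC-Bayesian bounds in terms of the VAE losses in \cite{Mbacke}. Hoffman and Johnson \cite{HJ} split the KL penalty into mutual information and prior mismatch. The connection with rate--distortion theory is developed in \cite{Alemi,YM}. Hayashi \cite{Hayashi} subtracts a lower bound on the mutual information to compare probabilities of latent events under the encoder and the prior. The recent statistical analyses \cite{CFM26,MF26} concern flows started from reference noise, where no variational penalty arises.

Gaussian encoders pose a further difficulty, because they need not reach the rate--distortion optimum. Doersch \cite{Doersch} and Dai and Wipf \cite{DW} construct Gaussian VAEs that recover a density when the latent dimension is at least the dimension of the data. For lower-dimensional data, the objective can tend to $-\infty$ along models with the wrong law \cite{DW,Koehler}. For data with two prototypes, Kalinin \cite{Kalinin} reports that the rare one receives far too little prior mass.

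We first show that the loss-based bound of \cite{LIFT} is always at least the irreducible error of deterministic maps. Theorem~\ref{thm:main} then strengthens that bound and controls the error by the \emph{excess} of the objective over a rate--distortion benchmark. Theorem~\ref{thm:scalar} removes the need to reach this benchmark. For one latent coordinate, closeness to the best Gaussian model suffices, up to a remainder governed by the atoms of the target. No density, smoothness or manifold structure is assumed, and the data may have any dimension. We know of no earlier guarantee of this kind, even for unconditional VAEs.

Section~\ref{sec:form} recalls the model and the limitation of its bound. Section~\ref{sec:bench} defines the benchmarks, and Section~\ref{sec:error} states the error estimates. Section~\ref{sec:examples} examines their sharpness, and Section~\ref{sec:disc} discusses what remains open. Proofs are in the supplementary sections.

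\section{Problem Formulation and the Existing Error Bound}
\label{sec:form}

\subsection{Conditional error and the LIFT model}

Let $\mu_0,\mu_1$ be probability measures on $\R^d$ with finite second moments. The true coupling $\pi_\star$ and the training coupling $\pi$ both have these marginals. Write $K_\star(x,\cdot)$ and $K_\pi(x,\cdot)$ for their conditional laws given the initial state. For a generated kernel $\widehat K$, set
\[
\mathcal E_\star^2(\widehat K)=\int W_2^2\bigl(K_\star(x,\cdot),\widehat K(x,\cdot)\bigr)\mu_0(\mathrm dx),
\qquad \cpl=\mathcal E_\star(K_\pi).
\]

A model consists of an encoder $q(\cdot\mid x,y)$ and a prior $p(\cdot\mid x)$ on $\R^{d_z}$, together with a decoder. We call it \emph{Gaussian} if $q$ and $p$ are nondegenerate diagonal Gaussians, as in \cite{LIFT}. Expectations refer to $(X,Y)\sim\pi$ and $Z\sim q(\cdot\mid X,Y)$. With $\gamma$ the standard Gaussian law, the two penalties are
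\[
\RKL=\E\,\KL\bigl(q(\cdot\mid X,Y)\,\|\,p(\cdot\mid X)\bigr),
\qquad
\mathcal R_0=\E\,\KL\bigl(q(\cdot\mid X,Y)\,\|\,\gamma\bigr).
\]

\paragraph{Training.}
Put $V=Y-X$ and $X_r=X+rV$. As in \cite{LIFT}, the Mean Flow decoder $u$ is assumed to make $r\mapsto u(X_r,Z;r,t)$ absolutely continuous on $[0,t]$. Its loss is
\[
\mathcal L_{\mathrm{MF}}=\int_0^1\frac1t\int_0^t\E\|\mathscr R_{r,t}\|^2\dd r\dd t,
\qquad
\mathscr R_{r,t}=u(X_r,Z;r,t)-V-(t-r)\frac{\mathrm d}{\mathrm dr}u(X_r,Z;r,t).
\]
For weights $C>0$ and $\beta\ge0$, the objective and the effective reconstruction weight are
\[
\mathcal L=C\mathcal L_{\mathrm{MF}}+\RKL+\beta\mathcal R_0,
\qquad \lambda=\frac{C}{1+\beta}.
\]
We consider only models with finite objective.

\paragraph{Sampling.}
A prediction is $F(x,Z)=x+u(x,Z;0,T)$ with $Z\sim p(\cdot\mid x)$, and $\widehat K(x,\cdot)$ is its law. We treat two choices of $T$ together.
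\begin{itemize}
\item The sampler of \cite{LIFT} has $T=1$. Here we keep the assumption of \cite{LIFT} that $t\mapsto u(X,Z;0,t)$ is $L_T$-Lipschitz into $L^2$, and set $\Psi(a)=\max\{3a,(3L_Ta)^{2/3}\}$.
\item The \emph{random-time sampler} draws $T$ uniformly from $[0,1]$, independently of everything else. It also uses one decoder evaluation. It needs no regularity in $t$, and we set $\Psi(a)=a$.
\end{itemize}
The reconstruction error is $D_\pi=\E\|Y-F(X,Z)\|^2$.

\subsection{Limitation of the full KL penalty}

Suppose that the model is Gaussian, that $F(x,\cdot)$ is $L_Z$-Lipschitz, and that the prior standard deviations are at most $S$. Theorem 4.3 of \cite{LIFT} gives
\begin{equation}\label{eq:old}
\mathcal E_\star(\widehat K)\le\mathcal B:=\cpl+\sqrt a+L_ZS\sqrt{2\RKL}.
\end{equation}
Here $a$ is an upper bound for $D_\pi$. It is $\Psi(\mathcal L_{\mathrm{MF}})$ for Mean Flow, and a multiple of the flow matching loss when $F$ is the time-one map of a learned ODE.

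The smallest error of a deterministic predictor is $\sigma_\star$, where $\sigma_\star^2=\E_{\pi_\star}\|Y-\E_{\pi_\star}[Y\mid X]\|^2$ \cite[Proposition 2.1]{LIFT}. The latent variable was introduced to get below this level.

\begin{proposition}[Floor of the existing bound]\label{prop:floor}
For every model satisfying the hypotheses of \eqref{eq:old} and every $a\ge D_\pi$, we have $\mathcal B\ge\sigma_\star$.
\end{proposition}

The proof is in Section~\ref{sm:floor}. No amount of training makes \eqref{eq:old} certify an advantage over a deterministic map.

\section{Variational Benchmarks for the Training Objective}
\label{sec:bench}

\subsection{Unrestricted encoders}

The conditional rate--distortion function \cite{Gray} and its Lagrangian are
\[
\mathsf R_\pi(a)=\inf_{W:\ \E\|Y-W\|^2\le a}I(Y;W\mid X),
\qquad
\mathcal J_\lambda=\inf_W\bigl\{\lambda\E\|Y-W\|^2+I(Y;W\mid X)\bigr\}.
\]
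The infima run over random vectors $W\in\R^d$ jointly distributed with $(X,Y)$. The \emph{excess loss} of a model is
\[
\delta=\mathcal L-(1+\beta)\mathcal J_\lambda .
\]

\subsection{Gaussian encoders}

Suppose that $\mu_1$ is supported in a compact convex set $\Omega$ of diameter $B>0$. An \emph{endpoint model} for a law $\mu$ on $\Omega$ is a Borel map $F:\R^{d_z}\to\Omega$ with a Borel family of diagonal Gaussians $(q_y)_{y\in\Omega}$. It generates $\nu=F_\#\gamma$ and has cost
\begin{equation}\label{eq:cost}
\mathcal S=\int\Bigl[\lambda\int\|y-F(z)\|^2q_y(\mathrm dz)+\KL(q_y\|\gamma)\Bigr]\mu(\mathrm dy).
\end{equation}
We call the bracket the cost of $y$. Let $G_\lambda(\mu)$ be the infimum of $\mathcal S$ at the given $d_z$, and define
\[
\mathcal G_\lambda=\int G_\lambda\bigl(K_\pi(x,\cdot)\bigr)\mu_0(\mathrm dx),
\qquad
\dG=\mathcal L-(1+\beta)\mathcal G_\lambda .
\]

\begin{proposition}[The benchmarks are optimal values]\label{prop:bench}
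\leavevmode
\begin{enumerate}
\item[(i)] Every model has $\delta\ge0$. If $\beta=0$ and $d_z=d$, the infimum of $\delta$ over all encoders, priors and decoders is zero.
\item[(ii)] Every Gaussian model has $\dG\ge0$. The infimum of $\dG$ over Gaussian models is zero if $\beta=0$. It is zero for every $\beta$ if $u$ may take $X$ as an additional input.
\end{enumerate}
These infima are approached by decoders with $L_T=0$.
\end{proposition}

In these cases the excess loss is exactly the gap to the optimal population value. Passing $X$ to the decoder is the device of \cite{ABM}. All our error bounds hold with or without it, for every $\beta\ge0$.

\section{Error Analysis by Excess Loss}
\label{sec:error}

We first treat arbitrary encoders, then compare with the best Gaussian model, and finally pass to fate probabilities. The proofs are in Sections~\ref{sm:main}--\ref{sm:rest}.

\subsection{Total conditional reconstruction error}

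We use either of two hypotheses, each with its own modulus $\mathcal M$.
\begin{itemize}
\item[(L)] The map $F(x,\cdot)$ is $L_Z$-Lipschitz for almost every $x$ and $T$, and the prior is Gaussian with covariance at most $S^2I$. Set $\mathcal M(a)=L_ZS\sqrt{2a}$.
\item[(B)] The law $\mu_1$ is supported in $\Omega$, and $F$ is replaced by its Euclidean projection onto $\Omega$. Set $\mathcal M(a)=B(a/2)^{1/4}$.
\end{itemize}
The projection in (B) does not affect training and cannot increase $D_\pi$.

\begin{theorem}[Conditional error from the excess loss]\label{thm:main}
Assume (L) or (B), and let the encoder be arbitrary.
\begin{enumerate}
\item[(i)] For any endpoint decoder $F$ and any $a\ge D_\pi$,
\begin{equation}\label{eq:new1}
\mathcal E_\star(\widehat K)\le\cpl+\sqrt a+\mathcal M\bigl(\RKL-\mathsf R_\pi(a)\bigr).
\end{equation}
\item[(ii)] For a Mean Flow decoder,
\begin{equation}\label{eq:new2}
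\mathcal E_\star(\widehat K)\le\cpl+\sqrt{\frac{d}{2\lambda}}+\sqrt{\Psi(\delta/C)}+\mathcal M(\delta).
\end{equation}
\end{enumerate}
\end{theorem}

Part (i) implies \eqref{eq:old} for both decoders of \cite{LIFT}, since $\mathsf R_\pi\ge0$. It is a short combination of the decomposition in \cite{HJ}, data processing as in \cite{YM}, and a transport inequality. The subtraction is of the kind used in \cite{Hayashi}.

Part (ii) needs an additional argument, because a model with small excess loss might trade a large reconstruction error for a small KL penalty. We show that this trade is never profitable beyond $d/(2\lambda)$, whatever the coupling. In particular, $\delta=0$ gives an error of at most $\cpl+\sqrt{d(1+\beta)/(2C)}$. Any lower bound for $\mathcal J_\lambda$ may be used to bound $\delta$ from above.

\subsection{Comparison with the best Gaussian model}

Within the Gaussian class, $\delta$ need not be small at the optimum. For a scalar latent variable this turns out not to matter. Suppose $\lambda B^2>1$, write $\overline{\mathbb B}(y,r)$ for a closed ball, and put
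\[
k=\sqrt{2\log(\lambda B^2)},
\qquad
\Theta_\lambda=\int\sup_{y}K_\pi\bigl(x,\overline{\mathbb B}(y,2Be^{-k})\bigr)\mu_0(\mathrm dx).
\]
As $\lambda\to\infty$, compactness and dominated convergence show that $\Theta_\lambda$ decreases to the average mass of the largest atom of $K_\pi(x,\cdot)$.

\begin{theorem}[Oracle inequality for a scalar Gaussian latent variable]\label{thm:scalar}
There is a constant $c_d$, depending only on $d$, with the following property. Assume (B) and let $d_z=1$. For every coupling $\pi$ and every Gaussian model,
\begin{equation}\label{eq:scalar}
\mathcal E_\star(\widehat K)\le\cpl+B\Bigl(\frac{\eta}{2}\Bigr)^{1/4},
\qquad
\eta=C\,\Psi(\dG/C)+c_d\bigl(\Theta_\lambda^{1/7}+k^{-1/2}\bigr).
\end{equation}
\end{theorem}

For the random-time sampler, the first term of $\eta$ is just $\dG$. The gap $\mathcal G_\lambda-\mathcal J_\lambda$ does not appear. The theorem covers fractal laws, mixtures of components of different dimensions, and discrete laws with small atoms.

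When $d_z\ge d$ and the conditional laws have densities, that gap closes and Theorem~\ref{thm:main} suffices. We record this by adapting the construction of \cite{Doersch,DW} to diagonal covariances.

\begin{proposition}[Conditional densities]\label{prop:density}
Suppose that $\mu_1(\Omega)=1$, that $d_z\ge d$, and that the conditional differential entropy $h(Y\mid X)$ is finite. Then $\mathcal G_\lambda-\mathcal J_\lambda\to0$ as $\lambda\to\infty$.
\end{proposition}

\begin{corollary}[Consistency]\label{cor:cons}
Assume (B), fix $\beta$, and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $d_z=1$ and $K_\pi(x,\cdot)$ has no atoms for $\mu_0$-almost every $x$;
\item[(b)] $d_z\ge d$ and $h(Y\mid X)$ is finite.
\end{enumerate}
Consider Gaussian models with $C\to\infty$ and $C\Psi(\dG/C)\to0$, and with $L_T$ bounded if $T=1$. Then $\mathcal E_\star(\widehat K)\to\cpl$.
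\end{corollary}

\subsection{Fate-probability estimation}

Let $\mathcal F_1,\dots,\mathcal F_n$ be a Borel partition of $\R^d$ into fates. Let $\Gamma_\rho$ be the closed $\rho$-neighborhood of the union of their boundaries. We measure all fates at once by
\[
\mathcal P=\int\frac12\sum_{j=1}^n\bigl|K_\star(x,\mathcal F_j)-\widehat K(x,\mathcal F_j)\bigr|\,\mu_0(\mathrm dx).
\]
This dominates the largest single-fate error, which \cite[Proposition 4.4]{LIFT} bounds by $\mu_1(\Gamma_\rho)+\mathcal B^2/\rho^2$.

\begin{corollary}[Fate-probability error]\label{cor:fate}
For every Mean Flow model and every $\rho>0$, with neither (L) nor (B) required,
\begin{equation}\label{eq:fate1}
\mathcal P\le\mu_1(\Gamma_\rho)+\frac1{\rho^2}\Bigl(\cpl+\sqrt{\frac d{2\lambda}}+\sqrt{\Psi(\delta/C)}\Bigr)^2+\sqrt{\frac\delta2}.
\end{equation}
Under the hypotheses of Theorem~\ref{thm:scalar}, for every $\rho\ge4Be^{-k/2}$,
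\begin{equation}\label{eq:fate2}
\mathcal P\le\mu_1(\Gamma_{2\rho})+\frac{\cpl^2}{\rho^2}+\sqrt{\frac\eta2}.
\end{equation}
\end{corollary}

In both bounds, the last term is free of $L_Z$, $\rho$ and the number of fates.

\section{Sharpness and Solvable Examples}
\label{sec:examples}

In this section $\pi=\pi_\star$ and $\tau^2=1/(2\lambda)$.

\paragraph{Gaussian displacements.}
Let $V\sim\mathcal N(0,\sigma^2I_d)$ be independent of $X$, where $\sigma\ge\tau$, and put $L=\sqrt{\sigma^2-\tau^2}$. Take
\[
q=\mathcal N\bigl(LV/\sigma^2,(\tau/\sigma)^2I_d\bigr),\qquad p=\mathcal N(b,I_d),\qquad u=Lz .
\]
Then $\mathcal L_{\mathrm{MF}}=d\tau^2$, $\mathcal R_0=d\log(\sigma/\tau)$ and $\RKL=\mathcal R_0+\|b\|^2/2$. The case $b=0$ and the Shannon lower bound \eqref{eq:slb} give $\mathcal J_\lambda=d/2+d\log(\sigma/\tau)$. Hence, for every $\beta$,
\[
\delta=\|b\|^2/2,\qquad \mathcal E_\star^2=L^2\|b\|^2+d(\sigma-L)^2 .
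\]
For $\sigma=\tau$ and $b=0$, equality holds in \eqref{eq:new2}. For fixed $\sigma$ and $b$, both sides tend to $\sigma\|b\|$ as $\tau\to0$. So under (L), neither the term $\sqrt{d/(2\lambda)}$ nor the term $\mathcal M(\delta)$ admits a smaller constant. For $b=0$ and $\tau\to0$, the new bound is $\sqrt d\,\tau$, while $\mathcal B\ge L\sqrt{2d\log(\sigma/\tau)}$ diverges.

\paragraph{The cost of a wrong law.}
The mechanism behind Theorem~\ref{thm:scalar} is exact in the limit for every nonatomic target. Write $\mu^f=e^f\mu/\int e^f\dd\mu$.

\begin{proposition}[Relative entropy as the limiting excess]\label{prop:limit}
Let $\mu$ be a nonatomic law on $\Omega$, let $d_z=1$, and let $\lambda_n\to\infty$. If endpoint models with costs $\mathcal S_n$ generate laws converging weakly to $\nu$, then
\[
\liminf_n\bigl(\mathcal S_n-G_{\lambda_n}(\mu)\bigr)\ge\KL(\mu\|\nu).
\]
For every Lipschitz $f$, there is such a sequence with $\nu=\mu^f$ and $\mathcal S_n-G_{\lambda_n}(\mu)\to\KL(\mu\|\mu^f)$.
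\end{proposition}

Let $\mu$ give mass $1/2$ to each of two sets lying within distance $r$ of the two ends of a diameter of $\Omega$. A tilt changes these masses to $1/2\pm t$. Its limiting excess is $-\frac12\log(1-4t^2)\sim2t^2$, and $W_2^2(\mu,\mu^f)\ge t(B-2r)^2$. With $X=0$, $\beta=0$ and $u=F(z)$, an endpoint model is a LIFT model with the same excess. Letting $r,t\to0$ shows that the exponent $1/4$ in \eqref{eq:scalar} is optimal. For the random-time sampler, the constant $B\,2^{-1/4}$ is optimal as well.

\paragraph{The role of Mean Flow.}
Corollary~\ref{cor:cons} fails if the flow matching loss replaces $\mathcal L_{\mathrm{MF}}$. Take $X=0$, $q=p=\gamma$, and the velocity $v(w,t)=w/\max\{t,\epsilon\}$. The objective is at most $C\epsilon\,\E\|Y\|^2$, which is arbitrarily close to its infimum. Yet the flow started at $0$ never moves.

\section{Discussion and Conclusion}
\label{sec:disc}

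The losses of a well-trained model of branching are not small, and a bound in terms of their size cannot show that branching has been learned. Their excess over the optimal value does control the conditional error. For scalar Gaussian encoders this remains true when the optimum is taken within the Gaussian class, for any nonatomic law of bounded outcomes.

Some limitations remain. As in \cite{LIFT}, the results concern the population value of the objective. They say nothing about convergence of stop-gradient training, and for a fixed network the excess loss includes approximation error. If $\beta>0$ and the decoder does not receive $X$, the bounds hold, but we have not shown that the excess can always be made small. The remainder in \eqref{eq:scalar} decays slowly and has not been optimized. Some dependence on atoms is to be expected in view of \cite{Kalinin}. Finally, our rearrangement uses the order structure of the line. We do not know whether Theorem~\ref{thm:scalar} holds for every latent dimension.

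\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{SM\arabic{section}}
\begin{center}{\Large Supplementary Materials}\end{center}

We use the chain rule, data processing and Pinsker's inequality in their standard forms \cite{PW}. We also use Talagrand's inequality \cite{Talagrand}: if $p$ is Gaussian with covariance at most $S^2I$, then $W_2^2(q,p)\le2S^2\KL(q\|p)$ for every $q$.

\section{Proof of Proposition~\ref{prop:floor}}
\label{sm:floor}

\begin{proof}
Let $\widehat m(x)$ be the mean of $\widehat K(x,\cdot)$. The $W_2$ distance from the point mass at $y$ to $\widehat K(x,\cdot)$ is at least $\|y-\widehat m(x)\|$. Apply the triangle inequality through $F(x,\cdot)_\#q$, where $q=q(\cdot\mid x,y)$, and then Talagrand's inequality:
\[
\|y-\widehat m(x)\|\le\Bigl(\int\|y-F(x,z)\|^2q(\mathrm dz)\Bigr)^{1/2}+L_ZS\sqrt{2\KL(q\|p(\cdot\mid x))}.
\]
Taking $L^2(\pi)$ norms gives $\mathcal B\ge\cpl+\|Y-\widehat m(X)\|_{L^2(\pi)}$. By the triangle inequality, the right side bounds the true error of the deterministic predictor $\widehat m$. That error is at least $\sigma_\star$.
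\end{proof}

\section{Proofs of Proposition~\ref{prop:bench} and Theorem~\ref{thm:main}}
\label{sm:main}

Let $\bar q(\cdot\mid x)$ be the law of $Z$ given $X=x$. Set
\[
I=I(Y;Z\mid X),\qquad
\Delta=\E\,\KL\bigl(\bar q(\cdot\mid X)\|p(\cdot\mid X)\bigr),\qquad
W_0=\E[Y\mid X,Z],\qquad D_0=\E\|Y-W_0\|^2 .
\]
The chain rule gives the decomposition of \cite{HJ}:
\begin{equation}\label{eq:chain}
\RKL=I+\Delta,\qquad \mathcal R_0\ge I .
\end{equation}
The function $\Psi$ is continuous and piecewise differentiable with slope at least one. Therefore
\begin{equation}\label{eq:slope}
a+\Psi(b)\le\Psi(a+b)\qquad(a,b\ge0).
\end{equation}

\subsection{Two lemmas}

\begin{lemma}[Splitting the objective]\label{lem:split}
There is $b\ge0$ such that
\[
\mathcal L\ge(\lambda D_0+\RKL)+\beta(\lambda D_0+\mathcal R_0)+Cb,
\qquad D_\pi\le D_0+\Psi(b).
\]
\end{lemma}

\begin{proof}
We apply two estimates from the proof of \cite[Theorem 4.2]{LIFT}, after centering at $W_0$. The derivative of $X_r+(t-r)u(X_r,Z;r,t)$ in $r$ is $-\mathscr R_{r,t}$. Hence
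\[
u(X,Z;0,t)-V=\frac1t\int_0^t\mathscr R_{r,t}\dd r .
\]
Put $g(t)=X+u(X,Z;0,t)-W_0$ and $b=\int_0^1\|g(t)\|_{L^2}^2\dd t$. Since $g(t)$ is a function of $(X,Z)$, it is orthogonal to $Y-W_0$. Jensen's inequality now gives $\mathcal L_{\mathrm{MF}}\ge D_0+b$. As $C=(1+\beta)\lambda$, this is the first claim.

By the same orthogonality, $D_\pi\le D_0+b$ for uniform $T$. For $T=1$ we get $D_\pi\le D_0+a^2$, where $a=\|g(1)\|_{L^2}$. In that case $\|g(t)\|_{L^2}\ge(a-L_T(1-t))_+$. Integration gives $b\ge a^3/(3L_T)$ if $a<L_T$, and $b\ge a^2/3$ otherwise. Thus $a^2\le\Psi(b)$.
\end{proof}

The next proof sends the residual $Y-W_0$ through a Gaussian channel, an idea from successive refinement in source coding \cite{LB}.

\begin{lemma}[Large distortion is suboptimal]\label{lem:refine}
We have $\lambda D_0+I-\mathcal J_\lambda\ge\lambda\bigl(\sqrt{D_0}-\sqrt{d/(2\lambda)}\bigr)_+^2$.
\end{lemma}

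\begin{proof}
Write $\tau^2=1/(2\lambda)$ and $D_0=d\alpha^2\tau^2$. If $\alpha\le1$, take $W=W_0$ in the definition of $\mathcal J_\lambda$ and use data processing.

If $\alpha>1$, put $w=1-\alpha^{-2}$ and
\[
W=W_0+w(Y-W_0)+\sqrt w\,\tau\zeta,
\]
where $\zeta$ is an independent standard Gaussian vector. Then $\E\|Y-W\|^2=(1-w)^2D_0+wd\tau^2=d\tau^2$. Mutual information is bounded by the average divergence from any reference law, so
\[
I(Y;W\mid X,Z)\le\E\,\KL\bigl(\mathcal N(w(Y-W_0),w\tau^2I_d)\,\big\|\,\mathcal N(0,w\alpha^2\tau^2I_d)\bigr)=d\log\alpha .
\]
The chain rule yields $\mathcal J_\lambda\le d/2+I+d\log\alpha$. Consequently
\[
\lambda D_0+I-\mathcal J_\lambda\ge\frac d2(\alpha^2-1-2\log\alpha)\ge\frac d2(\alpha-1)^2,
\]
which is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $\widetilde K(x,\cdot)$ be the law of $F(x,Z)$ when $Z\sim\bar q(\cdot\mid x)$. As in \cite{LIFT,Patrini}, the coupling $(Y,F(X,Z))$ shows that
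\begin{equation}\label{eq:tilde}
\mathcal E_\star(\widetilde K)\le\cpl+\sqrt{D_\pi}.
\end{equation}
Write $\Delta(x)=\KL(\bar q(\cdot\mid x)\|p(\cdot\mid x))$. Under (L), use the same $T$ for both kernels. Talagrand's inequality then gives
\[
W_2^2\bigl(\widetilde K(x,\cdot),\widehat K(x,\cdot)\bigr)\le2L_Z^2S^2\Delta(x).
\]
Under (B), this squared distance is at most $B^2$ times the total variation distance, and so at most $B^2\sqrt{\Delta(x)/2}$. Integrate in $x$, using Jensen's inequality in the second case, to obtain
\begin{equation}\label{eq:basic}
\mathcal E_\star(\widehat K)\le\cpl+\sqrt{D_\pi}+\mathcal M(\Delta).
\end{equation}

For $a\ge D_\pi$, data processing gives $I\ge I(Y;F(X,Z)\mid X)\ge\mathsf R_\pi(a)$. With \eqref{eq:chain} and \eqref{eq:basic}, this proves (i).

For (ii), put $a_0=(\sqrt{D_0}-\sqrt{d/(2\lambda)})_+^2$. The two lemmas and \eqref{eq:chain} give
\begin{equation}\label{eq:budget}
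\delta\ge(1+\beta)(\lambda D_0+I-\mathcal J_\lambda)+Cb+\Delta\ge C(a_0+b)+\Delta .
\end{equation}
Thus $\Delta\le\delta$. By Lemma~\ref{lem:split} and \eqref{eq:slope},
\begin{equation}\label{eq:D}
\sqrt{D_\pi}\le\sqrt{\frac d{2\lambda}}+\sqrt{a_0+\Psi(b)}\le\sqrt{\frac d{2\lambda}}+\sqrt{\Psi(\delta/C)}.
\end{equation}
Substitution into \eqref{eq:basic} proves (ii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bench}}

\begin{proof}
(i) Nonnegativity follows from \eqref{eq:budget}, whose proof used neither (L) nor (B). Given $W$, take $Z=W-X$, $p=\bar q$ and $u=z$. For $\beta=0$ the objective equals $\lambda\E\|Y-W\|^2+I(Y;W\mid X)$.

(ii) \emph{Step 1: A countable family suffices.}
Fix a countable family of Lipschitz maps $\R^{d_z}\to\Omega$ that is dense in $L^2(\gamma;\Omega)$. Combine each map with each finite list of diagonal Gaussians that have rational parameters and include $\gamma$. Assign to each $y$ its cheapest encoder in the list. In these models every $y$ costs at most $\lambda B^2$.

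The cost of $y$ is continuous in the Gaussian parameters. For fixed parameters it is also continuous in $F\in L^2(\gamma;\Omega)$, by bounded convergence. The reverse Fatou lemma therefore shows that $G_\lambda(\mu)$ is the infimum over this countable family, for every $\mu$. In particular, $x\mapsto G_\lambda(K_\pi(x,\cdot))$ is measurable.

\emph{Step 2: Lower bound.}
For each $x$, an affine change in each latent coordinate turns $p(\cdot\mid x)$ into $\gamma$ and keeps the encoders diagonal. By convexity, $W_0$ takes values in $\Omega$. Using $W_0$ as the endpoint decoder, with and without this change of variables, we get
\begin{equation}\label{eq:Glower}
\lambda D_0+\RKL\ge\mathcal G_\lambda,\qquad\lambda D_0+\mathcal R_0\ge\mathcal G_\lambda .
\end{equation}
Lemma~\ref{lem:split} gives $\dG\ge0$.

\emph{Step 3: Attainment.}
By Step 1 and dominated convergence, there are a finite Borel partition $(A_j)$ of the initial states and endpoint models $(F_j,q^j)$, used on $A_j$, whose average cost is arbitrarily close to $\mathcal G_\lambda$. If $u$ receives $x$, take $p=\gamma$ and $u=F_j(z)-x$ for $x\in A_j$. The objective is $1+\beta$ times that average cost.

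Now let $\beta=0$, without the extra input. Refine the partition so that $X$ is close in $L^2$ to a variable equal to a constant $x_j$ on $A_j$. On $A_j$, translate both $\gamma$ and $q^j$ by $jR\mathbf e_1$, which preserves the KL penalty. Let $\chi$ be a Lipschitz cutoff equal to one on the ball of radius $1/4$ and to zero outside the ball of radius $1/2$. Set
\[
u(z)=\sum_j\chi(z/R-j\mathbf e_1)\bigl(F_j(z-jR\mathbf e_1)-x_j\bigr).
\]
This decoder depends only on $z$, so $\mathcal L_{\mathrm{MF}}=\E\|V-u(Z)\|^2$. It is bounded uniformly in $R$. Letting $R\to\infty$ and then refining the partition recovers the average endpoint cost.
\end{proof}

\section{Tilting a Scalar Gaussian Model}
\label{sm:tilt}

In this section $d_z=1$ and $B=1$. The general case follows by dividing states by $B$ and multiplying $\lambda$ by $B^2$. For a law $\mu$ on $\Omega$, set
\[
k=\sqrt{2\log\lambda},\qquad\xi=e^{-k},\qquad
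\vartheta=\sup_y\mu\bigl(\overline{\mathbb B}(y,2\xi)\bigr),\qquad
\epsilon=\max\{\vartheta^{1/7},k^{-1/2}\}.
\]
If the prior were unrestricted, we could tilt it by $e^{f\circ F}$. This would change the cost by about $\log\int e^f\dd\nu-\int f\dd\mu$. The following lemma achieves the same effect within the Gaussian class.

\begin{lemma}[Tilting]\label{lem:tilt}
For every $A\ge1$ there are $c,\epsilon_0>0$, depending only on $d$ and $A$, with the following property. Suppose that $\epsilon\le\epsilon_0$, and that an endpoint model generates $\nu$ with cost $\mathcal S\le G_\lambda(\mu)+A$. Let $f:\Omega\to[0,A]$ be $\xi^{-1/2}$-Lipschitz. Then some endpoint model has cost $\mathcal S'$ and generated law $\nu'$ satisfying
\[
\mathcal S'\le\mathcal S+\log\int e^f\dd\nu-\int f\dd\mu+c\epsilon,
\qquad\|\nu'-\nu^f\|_{\mathrm{TV}}\le c\epsilon .
\]
\end{lemma}

\begin{proof}
Implied constants depend only on $d$ and $A$. We take $\epsilon_0$ small, so that $k\ge\epsilon^{-2}$ is large. Write $|U|$ for Lebesgue measure, $\varphi$ for the density of $\gamma$, and $q_y=\mathcal N(m_y,s_y^2)$. Recall that
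\[
\KL(q_y\|\gamma)=\tfrac12(m_y^2+s_y^2-1)-\log s_y\ge\tfrac12m_y^2+\tfrac12(s_y-1)^2 .
\]

\paragraph{Step 1: Capping the cost of each point.}
By averaging over translates, some interval in $[0,2]$ of length $\lambda^{-2}$ has mass at most $\lambda^{-2}$ under $\int q_y\,\mu(\mathrm dy)$. Choose a $\lambda^{-1/2}$-net in $\Omega$ with $N\le\lambda^d$ points. Divide the interval into $N$ pieces of length $\ell=\lambda^{-2}/N$, and redefine $F$ to equal one net point on each piece. This raises $\mathcal S$ by at most $1/\lambda$. It changes $\nu$ by at most $\lambda^{-2}$ in total variation, and so changes $\nu^f$ and $\log\int e^f\dd\nu$ by $O(\lambda^{-2})$.

Any $y$ may now use the Gaussian with standard deviation $\ell\lambda^{-1/2}$ centered at the midpoint of the piece of its nearest net point. By Chebyshev's inequality, its weighted reconstruction cost is at most $5$. Its KL cost is $O(\log\lambda)$. Switch to this encoder whenever it is cheaper. Every $y$ then costs $O(k^2)$.

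\paragraph{Step 2: Localizing the encoders.}
Put $\alpha=1-2k^{-1/2}$. For an encoder $\mathcal N(m,s^2)$, consider the family
\[
\mathcal N\bigl(m+\sqrt{1-\alpha^2}\,s\zeta,\ \alpha^2s^2\bigr),\qquad\zeta\in\R .
\]
Its mixture over $\zeta\sim\gamma$ is the original encoder. Its average cost is exactly the original cost plus $\log(1/\alpha)$. Costs are nonnegative, the original cost is $O(k^2)$, and $\gamma(|\zeta|>\sqrt k)\le2e^{-k/2}$. So some $\zeta$ with $|\zeta|\le\sqrt k$ raises the cost by less than $3k^{-1/2}$. By continuity we may take the first rational such $\zeta$ in a fixed enumeration, which is a Borel choice.

From now on $(m_y,s_y)$ denotes the new parameters, and
\[
I_y=(m_y-ks_y,\ m_y+ks_y).
\]
Then $q_y(I_y^c)\le2\varphi(k)/k\le1/(k\lambda)$. The interval $I_y$ lies within $(k-\sqrt k)s$ of the old mean $m$. On it, the old density is therefore at least $\varphi(0)e^{k^{3/2}-k/2}/(s\lambda)$. The old cost bound gives
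\[
\int_{I_y}\|F(z)-y\|^2\dd z\le O(k^2)\,s\,e^{-k^{3/2}+k/2}\le\xi^3|I_y| .
\]
By Markov's inequality,
\begin{equation}\label{eq:colour}
\bigl|\{z\in I_y:\|F(z)-y\|>\xi\}\bigr|\le\xi|I_y| .
\end{equation}
The cost bound also gives $|m_y|+s_y=O(k)$. Hence all $I_y$ lie in one interval of length $O(k^2)$.

So far $\mathcal S$ has risen by $O(\epsilon)$, so it is at most $G_\lambda(\mu)+A+1$. Replacing $(F,m_y,s_y)$ by $(F(2\,\cdot),m_y/2,s_y/2)$ would change it by $\log2-\frac38\int(m_y^2+s_y^2)\dd\mu$. It follows that
\begin{equation}\label{eq:moment}
\int m_y^2\,\mu(\mathrm dy)\le v_0:=\tfrac83(A+2).
\end{equation}

\paragraph{Step 3: Covering and copying.}
Let $U=\bigcup_{y\in\mathcal C}I_y$ for some $\mathcal C\subset\Omega$. Let $H$ be a Borel set containing $\Omega\cap\overline{\mathbb B}(y,\xi)$ for every $y\in\mathcal C$. Then
\begin{equation}\label{eq:cover}
|U\setminus F^{-1}(H)|\le2\xi|U| .
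\end{equation}
Indeed, a compact subset of $U$ has a minimal finite cover by intervals $I_y$, and no point lies in three of them. Sum \eqref{eq:colour} over this cover and use inner regularity.

Next let $U$ be any nonempty bounded open set, and let $J$ be an interval with $0<|J|\le1$. To \emph{copy $U$ to $J$}, scale the components of $U$ by $|J|/|U|$, lay them end to end in $J$, and carry the values of $F$ along. If $I_y\subset U$, then $I_y$ lies in one component. Push $q_y$ forward by the affine map of that component. The result is Gaussian, with mean $m_y'\in J$ and standard deviation $s_y|J|/|U|\le1/(2k)$. Samples from $I_y$ are decoded as before, so the weighted reconstruction cost rises by at most $1/k$. The KL formula shows that the cost of $y$ rises by at most
\begin{equation}\label{eq:copy}
\log\frac{\varphi(m_y)\,|U|}{\varphi(m_y')\,|J|}+\frac2k .
\end{equation}
This holds for any $\Omega$-valued definition of the new decoder outside $J$. We may therefore copy countably many sets, overlapping or not, to disjoint target intervals. Off the targets we let the new decoder be constant.

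\paragraph{Step 4: Long intervals are rare.}
Call $y$ \emph{regular} if $|m_y|\le1/\epsilon$ and $|I_y|\le\epsilon^4$. We claim that
\begin{equation}\label{eq:rare}
\mu(y\text{ is not regular})=O(\epsilon^2).
\end{equation}
By \eqref{eq:moment}, it suffices to consider $y$ with $|m_y|\le1/\epsilon$ and $|I_y|>\epsilon^4$. In a grid of mesh $\epsilon^4/2$, the cell containing $m_y$ then lies in $I_y$. There are $O(\epsilon^{-5})$ possible cells.

The exceptional set in \eqref{eq:colour} has measure $O(\xi k^2)$, which is less than $\epsilon^4/4$ because $\epsilon^4\ge k^{-2}$. If $y$ and $y'$ share a cell, some $z$ in it thus has $F(z)$ within $\xi$ of both. Hence $\|y-y'\|\le2\xi$. Each cell accounts for mass at most $\vartheta\le\epsilon^7$, which proves \eqref{eq:rare}.

\paragraph{Step 5: No interval covers the center of the prior.}
Put $M_0=2\sqrt{v_0}$, and suppose that $I_{y_0}\supset[-M_0-1,M_0+1]$. Let $\mathcal C$ consist of the regular $y$ with $|m_y|\le M_0$ and $\|y-y_0\|>2\xi$. By \eqref{eq:moment}, \eqref{eq:rare} and $\vartheta\le\epsilon^7$, we have $\mu(\mathcal C)\ge1/2$.

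The set $U=\bigcup_{y\in\mathcal C}I_y$ lies in $I_{y_0}$. Apply \eqref{eq:cover} with $H=\{y:\|y-y_0\|>\xi\}$, and \eqref{eq:colour} at $y_0$:
\[
(1-2\xi)|U|\le|I_{y_0}\cap F^{-1}(H)|=O(\xi k^2).
\]
Copy $U$ to $(0,1)$ for the points of $\mathcal C$. For the other points, copy an interval of length $O(k^2)$ containing every $I_y$ to $(1,2)$. By \eqref{eq:copy}, the cost changes by at most $-k/2+O(\log k)<-A-1$. This contradicts the definition of $G_\lambda(\mu)$.

Therefore $ks_y\le|m_y|+M_0+1$ for every $y$, and
\begin{equation}\label{eq:radius}
I_y\subset(-r_y,r_y),\qquad r_y=2|m_y|+M_0+2,\qquad\int r_y^2\,\mu(\mathrm dy)=O(1).
\end{equation}

\paragraph{Step 6: Cutting the latent line.}
Put $N_f=\int e^f\dd\nu\in[1,e^A]$. By averaging, choose $a\in[0,\epsilon)$ such that
\[
\nu\bigl\{\operatorname{dist}(f,a+\epsilon\mathbb Z)\le\sqrt\xi\bigr\}\le2\sqrt\xi/\epsilon\le\epsilon .
\]
With $f_j=a+j\epsilon$, define
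\[
E_j=\{f_j\le f<f_j+\epsilon\},\qquad
H_j=\{f_j-\sqrt\xi\le f\le f_j+\epsilon+\sqrt\xi\}.
\]
Keep only the finitely many $j$ with $E_j\ne\emptyset$. By the Lipschitz bound, $H_j$ contains every point of $\Omega$ within $\xi$ of $E_j$. No point lies in more than two of the $H_j$, and the choice of $a$ gives
\begin{equation}\label{eq:levels}
\sum_je^{f_j}\nu(H_j)\le N_f+O(\epsilon).
\end{equation}

Cover $[-1/\epsilon,1/\epsilon]$ by the half-open grid intervals $P_i$ of length $\epsilon^3$ that meet it. Let $P_i^+$ be the open $\epsilon^4$-neighborhood of $P_i$, and let $\varphi_i$ be the value of $\varphi$ at its center. Then $\varphi=(1+O(\epsilon))\varphi_i$ on $P_i^+$, and so $\sum_i\gamma(P_i^+\setminus P_i)=O(\epsilon)$.

Define the open set $U_{ij}\subset P_i^+$ as the union of two parts. The first is the union of the $I_y$ over regular $y\in E_j$ with $m_y\in P_i$. The second is an open neighborhood of $P_i\cap F^{-1}(E_j)$. By outer regularity, choose these neighborhoods so that their excess measures sum to at most $\epsilon$. Discard any empty $U_{ij}$. By \eqref{eq:cover} and \eqref{eq:levels},
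\[
\sum_{i,j}e^{f_j}\varphi_i|U_{ij}|
\le(1+O(\epsilon))\sum_{i,j}e^{f_j}\gamma\bigl(P_i^+\cap F^{-1}(H_j)\bigr)+O(\epsilon)
\le(1+O(\epsilon))N_f .
\]
Hence, for a suitable constant $c_1$, the numbers
\[
t_{ij}=(1-c_1\epsilon)\,e^{f_j}\varphi_i|U_{ij}|/N_f
\]
sum to at most $1-\epsilon$. Each of them is $O(\epsilon^3)$.

\paragraph{Step 7: Reassembly.}
Define $M_1$ by $\gamma([-M_1,M_1])=1-\epsilon$. Gaussian tail bounds give $M_1^2=O(\log(1/\epsilon))$ and $\varphi(M_1)\ge\epsilon/2$. Choose disjoint open intervals $J_{ij}\subset[-M_1,M_1]$ with $\gamma(J_{ij})=t_{ij}$. They have length $O(\epsilon^2)$, so $\varphi$ is constant on each up to a factor $1+O(\epsilon)$. Copy $U_{ij}$ to $J_{ij}$. By \eqref{eq:copy}, the cost of a regular $y\in E_j$ with $m_y\in P_i$ rises by at most
\[
\log\frac{\varphi_i|U_{ij}|}{t_{ij}}+O(\epsilon)=\log N_f-f(y)+O(\epsilon).
\]

For each $n\ge1$, also copy $(-2^n,2^n)$ to $(M_1+2^{-n},M_1+2^{1-n})$. A nonregular $y$ uses the copy with $2^{n-1}<r_y\le2^n$. By \eqref{eq:copy}, its cost rises by at most $O(\log(1/\epsilon))+2\log r_y$. By \eqref{eq:rare}, \eqref{eq:radius} and the Cauchy--Schwarz inequality, these increases integrate to $O(\epsilon)$. Since $|\log N_f-f|\le A$, the bound on $\mathcal S'$ follows.

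Finally, for any Borel set $E\subset\Omega$,
\begin{align*}
\nu'(E)&\ge(1-O(\epsilon))\sum_{i,j}t_{ij}\frac{|U_{ij}\cap F^{-1}(E)|}{|U_{ij}|}\\
&\ge\frac{1-O(\epsilon)}{N_f}\sum_{i,j}e^{f_j}\gamma\bigl(P_i\cap F^{-1}(E\cap E_j)\bigr)
\ge\nu^f(E)-O(\epsilon).
\end{align*}
The last step uses $\gamma(|z|>1/\epsilon)\le\epsilon^2$. This proves the total variation bound.
\end{proof}

\section{Proofs of the Remaining Estimates}
\label{sm:rest}

\subsection{Proof of Theorem~\ref{thm:scalar}}

\begin{proof}
Rescale so that $B=1$. First consider an endpoint model with excess $\varrho=\mathcal S-G_\lambda(\mu)$. The model produced by Lemma~\ref{lem:tilt} costs at least $G_\lambda(\mu)$. Under the hypotheses of that lemma, we therefore have
\begin{equation}\label{eq:dv}
\int f\dd\mu-\log\int e^f\dd\nu\le\varrho+c\epsilon .
\end{equation}
Take $A=4$. Decrease $\epsilon_0$ so that $\epsilon\le\epsilon_0$ implies $e^{k/2}\ge4$, and enlarge $c$ so that $c\epsilon_0\ge2$. We claim that every $g:\Omega\to[0,1]$ with Lipschitz constant at most $\max\{1,e^{k/2}/4\}$ satisfies
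\begin{equation}\label{eq:test}
\Bigl|\int g\dd\mu-\int g\dd\nu\Bigr|\le\sqrt{(\varrho+c\epsilon)/2}.
\end{equation}
This is trivial if $\varrho+c\epsilon\ge2$. Otherwise \eqref{eq:dv} applies to $f=ag$ with $a=\sqrt{8(\varrho+c\epsilon)}\le4$. Hoeffding's lemma \cite{Hoeffding} gives $\log\int e^{ag}\dd\nu\le a\int g\dd\nu+a^2/8$. This proves one side of \eqref{eq:test}, and $1-g$ gives the other.

Now consider the LIFT model. After the prior is standardized, each value of $(x,T)$ defines an endpoint model for $K_\pi(x,\cdot)$. Let $\varrho(x)\ge0$ be its excess averaged over $T$. Let $\epsilon(x)$ be the value of $\epsilon$ for $K_\pi(x,\cdot)$, and put $\eta(x)=\varrho(x)+c\epsilon(x)$. By concavity, \eqref{eq:test} gives
\begin{equation}\label{eq:testx}
\Bigl|\int g\dd K_\pi(x,\cdot)-\int g\dd\widehat K(x,\cdot)\Bigr|\le\sqrt{\eta(x)/2}.
\end{equation}

Set $a_1=(\lambda D_0+\RKL-\mathcal G_\lambda)/C$. Lemma~\ref{lem:split} and \eqref{eq:Glower} give $a_1\ge0$ and $a_1+b\le\dG/C$. Using $\lambda\le C$ and \eqref{eq:slope},
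\[
\int\varrho\dd\mu_0=\lambda D_\pi+\RKL-\mathcal G_\lambda\le C\bigl(a_1+\Psi(b)\bigr)\le C\Psi(\dG/C).
\]
Jensen's inequality gives $\int\epsilon(x)\,\mu_0(\mathrm dx)\le\Theta_\lambda^{1/7}+k^{-1/2}$. So $\int\eta(x)\,\mu_0(\mathrm dx)\le\eta$ with $c_d=c$.

On a set of diameter one, $W_2^2\le W_1$. Kantorovich duality and \eqref{eq:testx} then yield
\[
\int W_2^2\bigl(K_\pi(x,\cdot),\widehat K(x,\cdot)\bigr)\mu_0(\mathrm dx)\le\int\sqrt{\eta(x)/2}\,\mu_0(\mathrm dx)\le\sqrt{\eta/2}.
\]
Undo the scaling and apply the triangle inequality.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limit}}

\begin{proof}
Since $\mu$ is nonatomic, $\epsilon\to0$. If the lower limit is finite, pass to a subsequence that attains it. Every Lipschitz $f$, after addition of a constant, satisfies the hypotheses of Lemma~\ref{lem:tilt} for some fixed $A$ and all large $n$. Passing to the limit in \eqref{eq:dv} bounds $\int f\dd\mu-\log\int e^f\dd\nu$ by the lower limit. The supremum of this expression over continuous $f$ is $\KL(\mu\|\nu)$, by the Donsker--Varadhan formula \cite{PW}. Lipschitz functions are uniformly dense, so the first claim follows.

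Choose endpoint models whose excess tends to zero. By the first claim and compactness, their generated laws converge to $\mu$. Tilt them by $f$ using Lemma~\ref{lem:tilt}. The new laws converge to $\mu^f$. The upper limit of the new excess is at most $\log\int e^f\dd\mu-\int f\dd\mu=\KL(\mu\|\mu^f)$, and the first claim gives the matching lower limit.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:density} and Corollary~\ref{cor:cons}}

\begin{proof}[Proof of Proposition~\ref{prop:density}]
Put $\tau^2=1/(2\lambda)$ and $\kappa_\lambda=\log\int_{\R^d}e^{-\lambda\|y\|^2}\dd y$. For any $W$, we have $h(Y\mid X,W)\le\lambda\E\|Y-W\|^2+\kappa_\lambda$. This gives the Shannon lower bound
\begin{equation}\label{eq:slb}
\mathcal J_\lambda\ge h(Y\mid X)-\kappa_\lambda .
\end{equation}
Also $\mathcal G_\lambda\ge\mathcal J_\lambda$, by Proposition~\ref{prop:bench} with $\beta=0$. It remains to bound $\mathcal G_\lambda$ from above. Unused latent coordinates cost nothing, so assume $d_z=d$.

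Fix $\alpha\in(0,1)$. Cover $\Omega$ by disjoint dyadic cubes $Q_1,\dots,Q_N$ of side $\ell$, and let $Q_j^+$ be the concentric open cube of side $(1+\alpha)\ell$. Given $\mu$, put $w_j=(1-\alpha)\mu(Q_j)+\alpha/N$. Cut $\R^d$ along its first coordinate into slabs of Gaussian masses $w_j$. Map the $j$th slab onto $Q_j^+$ by letting each $F_i$ be an increasing affine function of $\Phi(z_i)$, where $\Phi$ is the Gaussian distribution function. On that slab,
\[
\prod_iF_i'(z_i)=\frac{|Q_j^+|}{w_j}\prod_i\varphi(z_i).
\]

For $y\in Q_j$, let the encoder mean $m$ be the preimage of $y$ in this slab, and let $s_i=\tau/F_i'(m_i)$. Since $w_j\ge\alpha/N$, these means stay in a bounded set and a fixed distance from the slab boundaries, uniformly in $y$ and $\mu$. Taylor expansion and Gaussian tail bounds show that the weighted reconstruction cost tends uniformly to $d/2$. By the Jacobian identity, the KL cost is
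\[
\log(|Q_j^+|/w_j)-\kappa_\lambda-d/2+o(1),
\]
again uniformly. Projecting $F$ onto $\Omega$ can only reduce the cost. Writing $[Y]_\ell$ for the index of the cube containing $Y$, we obtain
\[
\limsup_{\lambda\to\infty}(\mathcal G_\lambda+\kappa_\lambda)\le H([Y]_\ell\mid X)+d\log\ell+d\log(1+\alpha)-\log(1-\alpha).
\]
Relative entropy with respect to a uniform law converges monotonically under dyadic refinement. Hence $H([Y]_\ell\mid X)+d\log\ell$ decreases to $h(Y\mid X)$. Let $\alpha,\ell\to0$ and compare with \eqref{eq:slb}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cons}]
Apply the error bounds with $\pi$ in place of $\pi_\star$. In case (a), $\Theta_\lambda\to0$ and so $\eta\to0$. In case (b), $\dG\le C\Psi(\dG/C)\to0$, and so $\delta=\dG+(1+\beta)(\mathcal G_\lambda-\mathcal J_\lambda)\to0$. By \eqref{eq:scalar} or \eqref{eq:new2}, the conditional distance from $\widehat K$ to $K_\pi$ tends to zero. The triangle inequality completes the proof.
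\end{proof}

\subsection{Proof of Corollary~\ref{cor:fate}}

\begin{proof}
We use the boundary argument of \cite[Proposition 4.4]{LIFT}. If $y$ and $y'$ have different fates, then $y\in\Gamma_\rho$ or $\|y-y'\|>\rho$. So the total variation distance between the fate laws of $K_\star(x,\cdot)$ and $\widetilde K(x,\cdot)$ is at most
\[
K_\star(x,\Gamma_\rho)+\rho^{-2}W_2^2\bigl(K_\star(x,\cdot),\widetilde K(x,\cdot)\bigr).
\]
The corresponding distance between $\widetilde K(x,\cdot)$ and $\widehat K(x,\cdot)$ is at most $\sqrt{\Delta(x)/2}$. Integrate in $x$ and apply \eqref{eq:tilde}, \eqref{eq:budget} and \eqref{eq:D}. None of these used (L) or (B), and \eqref{eq:fate1} follows.

For \eqref{eq:fate2}, fix $x$. Let $U$ be the union of the fates to which $\widehat K(x,\cdot)$ gives more mass than $K_\star(x,\cdot)$. We may assume $U\ne\emptyset$. After rescaling, $g=(1-\operatorname{dist}(\cdot,U)/\rho)_+$ is admissible in \eqref{eq:testx}. Therefore
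\begin{align*}
\widehat K(x,U)&\le K_\pi\bigl(x,\{\operatorname{dist}(\cdot,U)<\rho\}\bigr)+\sqrt{\eta(x)/2}\\
&\le K_\star(x,U)+K_\star(x,\Gamma_{2\rho})+\rho^{-2}W_2^2\bigl(K_\star(x,\cdot),K_\pi(x,\cdot)\bigr)+\sqrt{\eta(x)/2}.
\end{align*}
The integrand of $\mathcal P$ equals $\widehat K(x,U)-K_\star(x,U)$. Integration proves \eqref{eq:fate2}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Alemi} A. Alemi, B. Poole, I. Fischer, J. Dillon, R. Saurous, and K. Murphy, \emph{Fixing a broken ELBO}, ICML, 2018.

\bibitem{Biddy} B. A. Biddy et al., \emph{Single-cell mapping of lineage and identity in direct reprogramming}, Nature, 564 (2018), pp. 219--224.

\bibitem{DW} B. Dai and D. Wipf, \emph{Diagnosing and enhancing VAE models}, ICLR, 2019; arXiv:1903.05789.

\bibitem{ABM} V. De Bortoli, G.-H. Liu, T. Chen, E. Theodorou, and W. Nie, \emph{Augmented bridge matching}, preprint, 2023.

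\bibitem{Doersch} C. Doersch, \emph{Tutorial on variational autoencoders}, arXiv:1606.05908, 2016.

\bibitem{Geng} Z. Geng, M. Deng, X. Bai, J. Z. Kolter, and K. He, \emph{Mean flows for one-step generative modeling}, NeurIPS, 2025.

\bibitem{Gray} R. M. Gray, \emph{A new class of lower bounds to information rates of stationary sources via conditional rate-distortion functions}, IEEE Trans. Inform. Theory, 19 (1973), pp. 480--489.

\bibitem{Hayashi} Y. Hayashi, \emph{Perfect reconstruction cannot show whether two codebooks on a VAE's latent space agree}, arXiv:2610.14012, 2026.

\bibitem{Hoeffding} W. Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc., 58 (1963), pp. 13--30.

\bibitem{HJ} M. D. Hoffman and M. J. Johnson, \emph{ELBO surgery: yet another way to carve up the variational evidence lower bound}, NIPS Workshop on Advances in Approximate Bayesian Inference, 2016.

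\bibitem{Kalinin} S. V. Kalinin, \emph{The structure of variational autoencoder latent spaces and its consequences for representation and optimization}, arXiv:2611.19972, 2026.

\bibitem{KW} D. P. Kingma and M. Welling, \emph{Auto-encoding variational Bayes}, ICLR, 2014.

\bibitem{Koehler} F. Koehler, V. Mehta, C. Zhou, and A. Risteski, \emph{Variational autoencoders in the presence of low-dimensional data: landscape and implicit bias}, arXiv:2112.06868, 2021.

\bibitem{LB} L. Lastras and T. Berger, \emph{All sources are nearly successively refinable}, IEEE Trans. Inform. Theory, 47 (2001), pp. 918--926.

\bibitem{Lipman} Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le, \emph{Flow matching for generative modeling}, ICLR, 2023.

\bibitem{Mbacke} S. D. Mbacke, F. Clerc, and P. Germain, \emph{Statistical guarantees for variational autoencoders using PAC-Bayesian theory}, NeurIPS, 2023; arXiv:2310.04935.

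\bibitem{Patrini} G. Patrini et al., \emph{Sinkhorn autoencoders}, arXiv:1810.01118, 2018.

\bibitem{PW} Y. Polyanskiy and Y. Wu, \emph{Information Theory: From Coding to Learning}, Cambridge University Press, 2025.

\bibitem{Sohn} K. Sohn, H. Lee, and X. Yan, \emph{Learning structured output representation using deep conditional generative models}, NIPS, 2015.

\bibitem{Talagrand} M. Talagrand, \emph{Transportation cost for Gaussian and other product measures}, Geom. Funct. Anal., 6 (1996), pp. 587--600.

\bibitem{Weinreb} C. Weinreb, A. Rodriguez-Fraticelli, F. D. Camargo, and A. M. Klein, \emph{Lineage tracing on transcriptional landscapes links state to fate during differentiation}, Science, 367 (2020), eaaw3381.

\bibitem{LIFT} B. Yang, J. Ying, Y. Wang, P. Zhou, and L. Zhang, \emph{LIFT: Latent flow matching for probabilistic cell fate dynamics with single cell snapshots}, arXiv:2611.25917, 2026.

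\bibitem{YM} Y. Yang and S. Mandt, \emph{Towards empirical sandwich bounds on the rate-distortion function}, arXiv:2111.12166, 2021.

\bibitem{CFM26} \emph{Conditional flow matching: statistical guarantees and stability of generation}, arXiv:2612.42058.

\bibitem{MF26} \emph{An end-to-end error analysis of MeanFlow for one-step generative modeling}, arXiv:2612.42909.

\end{thebibliography}
\end{document}
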